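# False Selections of the Bootstrap Screening Threshold in the Worst Case: Lower Bounds and the Critical Dimension for One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Huang and Huang screen $p$ predictors by comparing their sample correlations with a bootstrap quantile of the largest null correlation. We study how many inactive predictors this rule can select. The $n$ observations are IID and the inactive predictors are jointly independent of the response. The distributions are otherwise arbitrary and may depend on $n$. For every $p\to\infty$ with $p\le n^2$, we construct a model with sparse independent inactive predictors and a light-tailed response in which the number of false selections diverges. When $\log p\sim c\log^2n$ with $c>0$, the worst-case expected number of false selections in one pass is $n^{c+o(1)}$. Thus $p=n^{\log n}$ is the critical dimension for keeping that number below $n$. Iteration can fail much earlier. With residuals fitted without an intercept, it can select more than $n$ IID noise predictors once $p\ge n^{30\log\log n}$.

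## 1 Introduction

When a data set has far more predictors than observations, the analysis usually begins by discarding most of them. We consider this screening step for the linear model
$$y=\sum_{j=1}^p\beta_jx_j+\varepsilon,\tag{1}$$
where $\varepsilon$ has mean zero and few coefficients are nonzero.

Sure independence screening, due to Fan and Lv [6], retains the predictors most correlated with the response. Its cutoff can be estimated from artificial null predictors. Zhu et al. [13] simulate such predictors, and Fan, Feng and Song [4] obtain them by permutation. Cheng, Huang and Huang [3] resample each predictor with replacement and use the $(1-\alpha)$ quantile of the largest absolute correlation. They show that this threshold tends to zero when $p=O(n^{2-\delta})$ and the standardized empirical sixth moments are bounded. They also ask how many inactive predictors are selected. Their answer is an asymptotic Poisson bound with mean $\lambda_0=-\log(1-\alpha)$, proved for normal data and a deterministic substitute for the bootstrap threshold.

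Related bootstrap guarantees need tail conditions. Fan, Hall and Yao [5] calibrate simultaneous $t$-tests for bounded data when $\log p=o(n^{1/2})$. Liu and Shao [11] control the false discovery rate for sub-Gaussian data in the same range. Fan, Shao and Zhou [7] calibrate the maximum spurious correlation by a multiplier bootstrap, for sub-Gaussian data with $\log p=o(n^{1/7})$. Failures of the bootstrap are known for heavy-tailed means [1] and for maxima of self-normalized sums [14]. Liu and Shao report that heavy tails make the bootstrap conservative, so one might hope that the Poisson bound survives for all distributions.

We show that it does not, and we measure the loss. Throughout, inactive predictors are jointly independent of the response, and distributions may depend on $n$.

1. **Moderate $p$.** For every $p\to\infty$ with $p\le n^2$, one pass can make $(\log p)^{c_0}$ false selections, where $c_0>0$ is an absolute constant.
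2. **Large $p$.** If $\log p\sim c\log^2n$ with $c>0$, the worst-case expected number of false selections in one pass is $n^{c+o(1)}$.
3. **Iteration.** If $p\ge n^{30\log\log n}$, the Basic Algorithm of [3], run with the bootstrap threshold and without an intercept, can make more than $n$ false selections.

Section 2 describes the rule and states the results. Section 3 discusses their limits, and Section 4 contains the proofs.

## 2 Method and results

### 2.1 Distribution-based thresholding

We observe $n$ IID copies of $(x_1,\dots,x_p,y)$. Let $Y$ be the response vector and $X_j$ the $j$th predictor column. A sample correlation involving a constant vector is defined to be zero. Given the data, let $X_1^*,\dots,X_p^*$ be independent, where $X_j^*$ consists of $n$ draws with replacement from $X_j$. For fixed $\alpha\in(0,1)$, the threshold of [3] is
$$t_{\alpha,n}=\inf\Big\{t:\ P\Big(\max_j|{\rm corr}(Y,X_j^*)|\le t\ \Big|\ \text{data}\Big)\ge1-\alpha\Big\}.$$
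One pass selects the predictors with $|{\rm corr}(Y,X_j)|>t_{\alpha,n}$. Let $\mathcal I=\{j:\beta_j=0\}$, and let $N$ be the number of selected indices in $\mathcal I$. We call model (1) *admissible* if $(x_j)_{j\in\mathcal I}$ is independent of $y$.

### 2.2 Screening for moderate $p$

The first example shows that no growth condition allowing $p\to\infty$ can replace distributional assumptions.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Suppose that $p\to\infty$ and $p\le n^2$. Then there are admissible models $y=x_1+\varepsilon$, depending on $n$, with IID inactive predictors and $\mathbb Ee^{|y|}=O(1)$, such that $t_{\alpha,n}\to0$ in probability and
$$P\{x_1\text{ is selected and }N\ge(\log p)^{c_0}\}\to1.$$

In this example the active predictor is found, but the familywise error rate tends to one for every fixed $\alpha$. Each inactive predictor has about $\log\log p$ rare values, up to a constant factor. Resampling doubles the variance of the number of occurrences of each value. The response is chosen so that all these counts must be hit exactly, and the bootstrap loses a constant factor for each one.

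### 2.3 Screening for large $p$

For larger $p$, a second effect dominates. A column can match the $K$ largest responses, but a resample does equally well only if it draws each of the $K$ matching values exactly once. This costs a factor of about $e^{-K}$, and $K$ can be as large as $\log p/\log n$.

**Theorem 2.** Suppose that $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$. For every $\epsilon\in(0,1)$ there are admissible models, depending on $n$, with $\beta=0$ and IID predictors, such that
$$P\{N\ge p^{(1-\epsilon)/\log n}\}\to1.$$

The matching upper bound needs no moment conditions and allows any dependence among the inactive predictors.

**Theorem 3.** Put $\eta=(\log n)^{-1}+(\log n)^{-5/4}$. There are absolute constants $C,n_0$ such that, for $n\ge n_0$, every $p$ and every admissible model,
$$\mathbb EN\le\exp\{C(\log n)^{2/3}\}\,\lambda_0^{1-\eta}p^{\eta}.$$

**Corollary 1.** If $\log p/\log^2n\to c\in(0,\infty)$, the supremum of $\mathbb EN$ over admissible models is $n^{c+o(1)}$. If $c<1$, then $P(N\ge n)\to0$ uniformly over these models. If $c>1$, then $P(N>n)\to1$ for some sequence of them.

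**Remark.** If permutations replace the resamples, the usual exchangeability argument gives $\mathbb EN\le\lambda_0$ for all $n$ and $p$; see (4). The losses above are therefore caused by replacement. Hoeffding's comparison of the two sampling schemes [9] concerns convex functions of unweighted sums and does not compare these quantiles. Our upper bound uses the permanent inequality of Bristiel and Caputo [2] and an inequality of Feige [8].

### 2.4 Iterative screening

The Basic Algorithm of [3] regresses $Y$ on the selected predictors and applies the rule again to the residual and the remaining predictors. It stops when a pass selects nothing or the residual is zero. We fit the regression without an intercept, as in (1).

**Theorem 4.** Suppose that $p\ge n^{30\log\log n}$. There are admissible models, depending on $n$, with $\beta=0$ and IID predictors, for which this algorithm selects more than $n$ predictors with probability tending to one.

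At $p=\lceil n^{30\log\log n}\rceil$, Theorem 3 gives $\mathbb EN\le n^{o(1)}$. That bound therefore does not extend to the iteration.

## 3 Concluding remarks

Over admissible models, the bootstrap threshold has no Poisson bound, even for moderate $p$. One pass still keeps the number of false selections below $n$ up to the critical dimension $n^{\log n}$.

Our examples use sparse inactive predictors that violate the sixth-moment condition of [3], so they do not contradict the theorems there. The responses in Theorems 2 and 4 also have widely separated values. Two gaps remain. For $p=n^a$ with $0<a\le2$, we place the worst case only between a power of $\log n$ and $\exp\{C(\log n)^{2/3}\}$. We also do not determine the smallest $p$ for which Theorem 4 holds.

## 4 Proofs

We take $n$ sufficiently large. The letters $c$ and $C$ denote positive constants, which are absolute in Subsection 4.3.

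### 4.1 Proof of Theorem 1

**Construction.** For an integer $m$, let $Z_0$ be Poisson with mean $m$ and, given $Z_0$, let $Z$ be Poisson with mean $Z_0$. Put $\kappa=P(Z_0=m)\sim(2\pi m)^{-1/2}$. The variable $Z$ is a sum of $m$ IID integer variables of span one and variance two. The local limit theorem gives $\max_zP(Z=z)\sim(4\pi m)^{-1/2}$.

Fix $m\ge16$ so that this maximum is at most $0.75\kappa$. Then fix an integer $D\ge3$ with $P(Z\ge D^2)\le0.05\kappa$. Every residue class modulo $D^2$ has probability at most $0.8\kappa$. For IID copies $Z_1,\dots,Z_d$ of $Z$, the equation $\sum_sD^{2s}Z_s=z$ determines each $Z_s$ modulo $D^2$ from its predecessors. Hence
$$\max_zP\Big(\sum_{s=1}^dD^{2s}Z_s=z\Big)\le(0.8\kappa)^d.\tag{2}$$

Put $\Gamma=\log p$, and let $d$ be the largest integer with $D^d\le\Gamma^{1/30}$. Define $h,b,\lambda$ by
$$h=\Gamma^{3/4},\qquad b=m\sum_{s=1}^dD^{2s},\qquad p\kappa^de^{-\lambda b}=1.1^d.$$
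Then $\lambda b\le\Gamma$ and $\lambda\ge c\Gamma^{14/15}$. Take the following variables to be independent.

- The variables $x_1$ and $\varepsilon_0$ are fair signs.
- The variable $v$ equals $D^s$ with probability $\exp(-\lambda D^{2s})$ for $1\le s\le d$, and is zero otherwise.
- For $j\ge2$, $x_j$ equals each of these values $D^s$ with probability $m/n$, and is zero otherwise.

Set $y=x_1+\varepsilon_0+h(v-\mathbb Ev)$. Since $\mathbb Ee^{hv}\to1$, we have $\mathbb Ee^{|y|}=O(1)$, and ${\rm corr}(Y,X_1)\to2^{-1/2}$ in probability.

Let $V$ be the sample of $v$, and let $\tilde Y$ be the centered response. Each nonzero value of $v$ has probability at least $p^{-1/m}\ge n^{-1/8}$. By Chebyshev's inequality, with probability tending to one, all their frequencies in $V$ have relative error at most $n^{-1/4}$, and $n\le\|\tilde Y\|^2\le3n$. Condition on such a realization of $(V,Y,X_1)$. Then $\tilde Y_i=hV_i+O(1)$ uniformly in $i$.

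**Columns with large correlation.** Call a column *sparse* if it has at most $100\Gamma$ nonzero entries. A binomial variable with mean at most $a$ exceeds $10a$ with probability at most $(e/10)^{10a}$. Applying this twice shows that all inactive columns and their resamples are sparse with probability tending to one.

For a nonzero sparse column $x$, put
$$T(x)=\frac{\langle x,V\rangle}{\|x\|},\qquad W(x)=\sum_{i:x_i\ne0}V_i^2.$$
Centering multiplies $\|x\|^2$ by $1-O(\Gamma/n)$. By Cauchy–Schwarz,
$$h^{-1}\|\tilde Y\|\,|{\rm corr}(Y,x)|=T(x)+O(\Gamma^{-1/4}).$$
Call $x$ *dangerous* if $W(x)\ge b+1$, or if $W(x)=b$ and $V$ is proportional to $x$ on the support of $x$.

A column that is not dangerous satisfies $T^2\le b-1/(2D^{2d})$. This is clear if $W\le b-1$. Otherwise some integer $V_ix_{i'}-V_{i'}x_i$ is nonzero for $i,i'$ in the support, and
$$W-T^2\ge\frac{(V_ix_{i'}-V_{i'}x_i)^2}{x_i^2+x_{i'}^2}\ge\frac1{2D^{2d}}.$$
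Such a column has $T\le\sqrt b-c\Gamma^{-1/10}$, so its absolute correlation is below
$$t_1=h(\sqrt b-\Gamma^{-1/5})/\|\tilde Y\|.$$

Call $x$ a *match* if it contains each $D^s$ exactly $m$ times and agrees with $V$ on its support. A match has $T=\sqrt b$, so its absolute correlation exceeds $t_1$.

**Counting.** An inactive column and its resample are each exchangeable. Condition on the multiset of entries of either one, and suppose that it has $r\le100\Gamma$ nonzero entries. Their positions are a sample without replacement. The probability that $V$ takes prescribed values $w_1,\dots,w_r$ there is at most
$$(1+o(1))\exp\Big(-\lambda\sum_iw_i^2\Big),\tag{3}$$
with asymptotic equality if every $w_i$ is nonzero.

By Poisson approximation to the multinomial law, the counts of $D,\dots,D^d$ in an inactive column are within $O(d^2/n)$ in total variation of IID copies of $Z_0$. The counts in its resample are equally close to IID copies of $Z$. The number of matches is therefore binomial with mean $(1+o(1))1.1^d$.

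Let $r^*$ be the number of nonzero entries in a resample. The binomial generating function, used twice, gives $\mathbb E(d+1)^{r^*}\le\exp(mde^d)$. This bounds the expected number of lists $(w_i)$ in (3). In the proportional case, the ratio must be $D^k$ with $|k|<d$, and the counts must satisfy an equation of the form in (2). Thus the expected number of sparse dangerous resamples is at most
$$2pe^{-\lambda b}\Big[e^{-\lambda+mde^d}+2d\{(0.8\kappa)^d+O(d^2/n)\}\Big]=4d(0.88)^d+o(1)\to0.$$

Finally, exchangeability gives $\mathbb E\,{\rm corr}(Y,X_1^*)^2\le1/(n-1)$, while $nt_1^2\to\infty$. So the probability that any resample exceeds $t_1$ tends to zero. Markov's inequality, applied to this probability given the data, shows that $P(t_{\alpha,n}\le t_1)\to1$.

Since $t_1\to0$, the predictor $x_1$ and at least $1.1^d/2$ matches are selected with probability tending to one. As $d\ge c\log\log p$, Theorem 1 follows. ∎

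### 4.2 Proof of Theorem 2

We give a construction that also serves for Theorem 4. Let $K\to\infty$ with $K^2=o(n)$, and define $q$ by
$$pq^K=\alpha e^K/4.$$
Let $M\ge K$ satisfy $nMq\to0$. The *letters* are $\delta^{2^l}$ for $1\le l\le M$, and a *word* is an $n$-vector whose entries are letters or zero. The predictors are IID. Each equals every letter with probability $q$ and is zero otherwise.

Let $z$ be a word with at least $K$ nonzero entries, all distinct. Relabel the coordinates so that $z_1\ge\dots\ge z_n$. Let $z^{[k]}$ keep the first $k$ entries of $z$ and replace the others by zero. Write $r(x)=|{\rm corr}(z,x)|$.

**Lemma 1.** If $\delta>0$ is small enough in terms of $n$ and $M$, the following hold for all such $z$ and all words $x$.

(i) If $2\le k\le K$ and $r(x)\ge r(z^{[k]})$, then $x_i=z_i$ for $i\le k$ and $x_i<z_k$ for $i>k$.

(ii) If $r(x)>r(z^{[K-1]})$, then $x_K\ne0$.

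*Proof.* There are finitely many patterns of letters, so we fix the patterns of $z$ and $x$ and let $\delta\to0$. The quantity $r(x)$ is a strictly decreasing function of the distance $\Delta(x)$ from $z$ to ${\rm span}(\mathbf 1,x)$. Let $s$ be the fitted slope.

In (i), $\Delta(x)\le\|z-z^{[k]}\|=o(z_k)$. Hence $s(x_i-x_n)\sim z_i$ for $i\le k$, and $s(x_i-x_n)=o(z_k)$ for $i>k$. If $s<0$, both $x_1-x_n$ and $x_2-x_n$ are asymptotic to $-x_n$. This gives $z_1\sim z_2$, which is false.

Thus $x_i>x_n$ and $sx_i\sim z_i$ for $i\le k$. In particular, $x_2/x_1$ and $z_2/z_1$ are the same power of $\delta$. A nonzero difference $2^l-2^{l'}$ determines $(l,l')$, so $x_1=z_1$ and $s\to1$. Part (i) follows.

For (ii), let $w$ be the residual of $z$ on $(\mathbf 1,z^{[K-1]})$. The span of these two vectors converges to the span of $\mathbf 1$ and the first coordinate vector. Therefore $w_i/z_K\to-1/(n-1)$ for $i>K$.

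By (i), $x$ agrees with $z$ in its first $K-1$ entries, and $s>0$. If $x_K=0$, then $\langle w,x\rangle\le0$. Taking the inner product of $w$ with the residual of $z$ on $(\mathbf 1,x)$ gives $\|w\|\Delta(x)\ge\|w\|^2$. This contradicts $r(x)>r(z^{[K-1]})$. ∎

Fix such a $\delta$.

**Lemma 2.** For each fixed $z$, the following hold outside an event of probability $O(n^{-3})+\exp(-ce^K)$. At least $\alpha e^K/8$ columns equal $z^{[K]}$, and the threshold computed from $z$ and any nonempty subset of the columns is below $r(z^{[K]})$.

*Proof.* The number of columns equal to $z^{[K]}$ is binomial with mean $pq^K(1-Mq)^{n-K}\sim\alpha e^K/4$. A Chernoff bound gives the first claim.

Let $n_i$ count the occurrences of $z_i$ in a column. By Lemma 1, its resample reaches $r(z^{[K]})$ only if it has $z_i$ in position $i$ for every $i\le K$, and none of these letters elsewhere. The conditional probability of this is at most
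$$\Big(1-\frac Kn\Big)^{n-K}\prod_{i\le K}\frac{n_i}n\le2e^{-K}\prod_{i\le K}\frac{n_i}n.$$
Multinomial factorial moments give $\mathbb E\prod_in_i\le(nq)^K$ and $\mathbb E\prod_in_i^2\le(2nq)^K$. The sum of the displayed bound over all columns thus has mean at most $\alpha/2$ and variance at most $(2/n)^K$. By Chebyshev's inequality it is below $\alpha$ with probability $1-O(n^{-3})$. The resampling law has finite support, so the second claim follows. ∎

For Theorem 2, take $K=\lfloor(1-\epsilon/2)\log p/\log n\rfloor$ and $M=K^3$. Then $M=n^{o(1)}$ and $q\le e\,n^{-1-\epsilon/2}$, so $nMq\to0$.

Independently of the predictors, let $y$ be a uniformly chosen letter with probability $2K/n$, and zero otherwise. With probability tending to one, $Y$ has at least $K$ nonzero entries and they are distinct. Subtracting $\mathbb Ey$ centers the response without changing any correlation. Lemma 2 gives $N\ge\alpha e^K/8\ge p^{(1-\epsilon)/\log n}$ with probability tending to one. ∎

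### 4.3 Proof of Theorem 3

**Reduction.** Let $t_0\le t_{\alpha,n}$ be the threshold computed from the inactive columns alone. For $j\in\mathcal I$, let $q_j$ be the conditional probability that $|{\rm corr}(Y,X_j^*)|>t_0$. Let $q_j'$ be the corresponding probability for a uniform permutation of $X_j$.

Permuting the rows of the inactive block preserves $t_0$ and the joint law of that block and $Y$. Also $\prod_{j\in\mathcal I}(1-q_j)\ge1-\alpha$. Hence
$$\mathbb EN\le\mathbb E\sum_{j\in\mathcal I}q_j',\qquad\sum_{j\in\mathcal I}q_j\le\lambda_0.\tag{4}$$

Put $\ell=\log n$. Let $\mu$ be the uniform law on the set $\Omega$ of maps from $\{1,\dots,n\}$ to itself. Identify a map $f$ with its set of *cells* $u=(i,f(i))$. For a real array $a$, let $H=\{f:\sum_{u\in f}a(u)>0\}$. We shall prove, for a uniform permutation $\pi$, that
$$P(\pi\in H)\le e^{C\ell^{2/3}}\mu(H)^{1-\eta}.\tag{5}$$

To apply (5), take nonconstant vectors $x,y$, centered and scaled to squared norm $n$. For $t\ge0$, put
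$$a(i,j)=y_ix_j-t(x_j^2+1)/2.$$
A permutation belongs to $H$ exactly when its correlation exceeds $t$. For any $f\in H$, the vector $x^*=x\circ f$ satisfies
$$\langle y,x^*\rangle>t(\|x^*\|^2+n)/2\ge t\sqrt n\,\|x^*\|.$$
Centering cannot increase $\|x^*\|$, so its correlation also exceeds $t$. Using both signs of $y$, we obtain $q_j'\le2e^{C\ell^{2/3}}q_j^{1-\eta}$. Theorem 3 then follows from (4) and Hölder's inequality.

**Two known inequalities.** For a nonempty set $A$ of maps, let $\nu_A(u)$ be the fraction of its members containing $u$. For a box $B=\prod_iB_i$ containing $A$, define
$$I(A\mid B)=\sum_u\nu_A(u)\log\frac{\nu_A(u)}{\nu_B(u)}=\sum_u\nu_B(u)\,\phi\Big(\frac{\nu_A(u)}{\nu_B(u)}\Big),$$
where $\phi(x)=x\log x-x+1\ge0$ and the sums run over the cells of $B$.

Let $\gamma=n\log n/\log n!$, so that $1/\gamma\ge1-1/\ell$. Bristiel and Caputo [2, Corollary 1.14] prove that ${\rm per}(W)\le\prod_i(\sum_jW_{ij}^\gamma)^{1/\gamma}$ for every nonnegative $n\times n$ matrix $W$. If $A$ consists of permutations, take $W=\nu_A^{1/\gamma}$ and apply Jensen's inequality to the terms of the permanent indexed by $A$. This gives
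$$I(A\mid\Omega)\le\gamma\log(n!/|A|).\tag{6}$$

Feige [8, Theorem 1] proves that a sum of independent nonnegative variables with means at most one is below its mean plus $s$ with probability at least $\min\{s/(1+s),1/13\}$. Consequently, independent mean-zero variables $\xi_r\le J$ satisfy
$$P\Big(\sum_r\xi_r\ge-J/2\Big)\ge1/13.\tag{7}$$

We need a version of (7) for two sums. Its proof uses the classical cyclic shift argument [12].

**Lemma 3.** Let $(\xi_r,\zeta_r)$ be finitely many independent mean-zero vectors, with $\xi_r\le J$ for some $J\ge0$, $|\zeta_r|\le1$, and $\sum_r\mathbb E\zeta_r^2\le V$. Then
$$P\Big(\sum_r\xi_r\ge-J/2,\ \sum_r\zeta_r\le5\Big)\ge c(1+V)^{-4}.$$

*Proof.* Put $X=\sum\xi_r+J/2$, $Z=1/2-\sum\zeta_r$ and $G_s=sX+(1-s)Z$. By (7), $P(G_s\ge0)\ge1/13$ for $s\in[0,1]$. We may assume that $P(X\ge0,Z\ge0)<1/39$. For each $s$, one of the events
$$\{X<0\le Z,\ G_s\ge0\},\qquad\{Z<0\le X,\ G_s\ge0\}\tag{8}$$
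then has probability at least $1/39$. The two corresponding sets of $s$ are closed, and contain $0$ and $1$ respectively. They therefore share a point $s\in(0,1)$, which we fix.

Put $\epsilon=c_1/(1+V)$. Make each index with $\mathbb E\zeta_r^2>\epsilon$ a singleton block, and group the rest greedily into blocks of variance at most $2\epsilon$. This needs $k\le V/\epsilon+1$ blocks. By Bennett's inequality, a block of variance $v$ has $|\sum\zeta_r|>2$ with probability at most $4v^2$, and a singleton never does. The probability that any block does so is at most $8c_1$.

Take two independent samples, and choose $c_1$ small. With probability at least $c$, they lie in the first and second events of (8) respectively, and all their block sums of $\zeta$ lie in $[-2,2]$.

On this event, replace the blocks of the first sample by those of the second in cyclic order. Some starting block makes every partial sum of the increments of $G_s$, centered at their average, nonnegative. Since $G_s\ge0$ at both ends, $G_s\ge0$ along this whole path. Just before $X$ first becomes nonnegative, we have $Z>0$. Just after, we have $Z\ge-4$.

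Thus one of $k^2$ prescribed hybrid samples lies in the required event. Each hybrid has the original law, which proves the lemma. ∎

Put $R=\exp(\ell^{2/5})$.

**Lemma 4.** Let $B$ be a box and $\emptyset\ne A\subset H\cap B$. Suppose that

(a) in each row, the cells with $\nu_A(u)>\exp(\ell^{2/3})\nu_B(u)$ have total $\nu_A$-mass at most $R^{-2}$;

(b) $I(A'\mid B)\le\Lambda$ whenever $A'\subset A$ and $|A'|\ge|A|/R$.

Then $-\log\mu(H\mid B)\le(1+C\ell^{-2})\Lambda+C\ell^{2/3}$.

*Proof.* We may assume $\Lambda\le n\ell$, since $I$ never exceeds $n\ell$. Put $w=\ell^{2/3}$ if $\Lambda\le\ell^3$, and $w=\ell$ otherwise. It suffices to prove $\mu(H\mid B)\ge e^{-\Lambda-Cw}$.

*Step 1: fixing counts.* Give a cell level $k(u)=k\ge1$ if $e^{kw}<\nu_A(u)/\nu_B(u)\le e^{(k+1)w}$, and call it *heavy*. The other cells are *light* and have level zero. If $w=\ell$, there are no heavy cells. Otherwise there are at most $\ell^{1/3}$ positive levels.

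Since $\phi(x)\ge x$ for $x\ge e^2$, the heavy cells have total $\nu_A$-mass at most $\Lambda$. By Markov's inequality and pigeonholing, there is a set $A_1\subset A$ whose members all have the same number $\tau_k$ of cells at each positive level, with $m=\sum_k\tau_k\le2\Lambda$ and
$$|A_1|\ge\tfrac12(2\ell^3+1)^{-\ell^{1/3}}|A|\ge2|A|/R.$$

Fix any $A'\subset A_1$ with $|A'|\ge|A_1|/2$, and write $\theta=\nu_{A'}\le R\nu_A$. The heavy $\theta$-mass $s_i$ of row $i$ is at most $1/R$. The $\theta$-mass of level $k\ge1$ is $\tau_k$. In Steps 2–4 we use only cells with $\theta(u)>0$.

*Step 2: a random map.* For every $k\ge1$, draw $\tau_k$ cells independently from level $k$, with probabilities $\theta(u)/\tau_k$. The experiment fails if two draws share a row. Otherwise, independently in every remaining row $i$, draw a light cell with probabilities $\theta(u)/(1-s_i)$. Call the resulting map $F$.

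Using $\tau!\le e\sqrt\tau(\tau/e)^\tau$ for $\tau\ge1$, and $\prod_i(1-s_i)^{-1}\le e^{m+2m/R}$, we obtain
$$P(F=f)\le e^w\prod_{u\in f}\theta(u).\tag{9}$$

For any array $g$, define $g^\circ$ in two stages. First subtract from each row the mean of $g$ under that row's light draw. Then subtract from each positive level the mean of the resulting array under that level's draw. Every draw has mean zero under $g^\circ$, and every map with the counts $\tau_k$ satisfies
$$\sum_{u\in f}g(u)=\sum_{u\in f}g^\circ(u)+\sum_u\theta(u)g(u).\tag{10}$$

*Step 3: the likelihood ratio.* Take
$$g(u)=\max\{\log(\theta(u)/\nu_B(u)),\ (k(u)-1)w\}.$$
Then $g(u)-k(u)w\in[-w,2w]$, so $|g^\circ|\le6w$.

At a cell where the second term is larger, taking the maximum adds at most $e^{(k(u)-1)w}\nu_B(u)$ to $\sum_u\theta(u)g(u)$. These additions total at most $e^{-w}\Lambda$ over heavy cells. They total at most $2e^{-w}\Lambda$ over light cells, because $\phi(\theta/\nu_B)\ge1/2$ at those cells. Hence
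$$\sum_u\theta(u)g(u)\le\Lambda+3w.\tag{11}$$

For $0\le x\le e^{2w}$ we have $x\log^2x\le Cw\phi(x)$. So the light draws contribute at most $C\Lambda$ to the total variance of $g^\circ/(6w)$. The heavy draws contribute at most $m\le2\Lambda$.

*Step 4: forcing one cell.* Let $u^*$ maximize $a^\circ$, and put $J=a^\circ(u^*)\ge0$. Require one designated draw to equal $u^*$. This is the first draw of its level if $u^*$ is heavy, and the light draw of its row otherwise. The requirement has probability at least $\theta(u^*)/(m+1)$.

Apply Lemma 3 to the other heavy draws, with $\xi=a^\circ$ and $\zeta=g^\circ/(6w)$. Its event has probability at least $c(1+\Lambda)^{-4}$. The probability that two of these draws share a row, or that one uses the row of $u^*$, is at most $(m+1)^2/R$. This is negligible in comparison, since $\Lambda\le\ell^3$ whenever heavy draws exist. Now condition on the heavy draws and apply Lemma 3 to the remaining light draws.

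Altogether, with probability at least $\theta(u^*)e^{-Cw}$, the experiment succeeds and
$$u^*\in F,\qquad\sum_{u\in F}a^\circ(u)\ge J-\frac J2-\frac J2=0,\qquad\sum_{u\in F}g^\circ(u)\le66w.$$
Because $A'\subset H$, we have $\sum_u\theta(u)a(u)>0$. Thus (10) gives $F\in H$. By (9)–(11), each such outcome $f$ has $P(F=f)\le e^{\Lambda+70w}\mu(\{f\}\mid B)$. Therefore
$$\mu\big(\{f\in H:u^*\in f,\ \theta>0\text{ on }f\}\mid B\big)\ge\theta(u^*)e^{-\Lambda-Cw}.\tag{12}$$

*Step 5: summing.* Apply (12) with $A'=A_t$, starting at $t=1$. Obtain $A_{t+1}$ by deleting from $A_t$ the maps containing the chosen cell $u_t^*$. Stop when fewer than $|A_1|/2$ maps remain.

The events in (12) are disjoint, because $u_t^*$ has zero weight at all later stages. Moreover,
$$\sum_t\nu_{A_t}(u_t^*)\ge\sum_t\frac{|A_t|-|A_{t+1}|}{|A_1|}\ge\frac12.$$
Summing (12) proves the lemma. ∎

**Proof of (5).** Let $A$ be the set of permutations in $H$. We may assume that it is nonempty. Put $L=\log(n!/|A|)$ and $v_B=|A\cap B|/|A|$. We split $\Omega$ into boxes, in the spirit of spread approximation [10].

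Suppose that (a) fails for $A\cap B$ in row $i$. Split $B_i$ into the offending entries and the rest. The offending entries have $\nu_{A\cap B}$-mass $s>R^{-2}$ and $\nu_B$-mass less than $s\exp(-\ell^{2/3})$, so both parts are proper. Discard boxes with $v_B=0$, and continue until (a) holds in every box.

For the current collection of boxes, put
$$h=-\sum_Bv_B\log v_B,\qquad d=\sum_Bv_B\log\frac{v_B}{\mu(B)}.$$
Both start at zero. By the chain rule, a split increases $h$ by at most $v_Bs\log(eR^2)$, and increases $d$ by at least $v_Bs(\ell^{2/3}-1)$. At the end, therefore, $0\le h\le3\ell^{-4/15}d$.

By (6), each final box satisfies (b) with
$$\Lambda_B=\gamma(L-\log v_B+\log R)+\log\mu(B)\ge0.$$
Writing $\bar\Lambda=\sum_Bv_B\Lambda_B$, we find
$$d+\bar\Lambda=\gamma(L+\log R)+(\gamma-1)h\le\gamma(L+\log R)+C\ell^{-19/15}(d+\bar\Lambda).$$
Jensen's inequality and Lemma 4 now give
$$-\log\mu(H)\le d-\sum_Bv_B\log\mu(H\mid B)\le\gamma(1+C\ell^{-19/15})L+C\ell^{2/3}.$$
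Since $1/\gamma\ge1-1/\ell$ and $19/15>5/4$, this proves (5), and hence Theorem 3. ∎

### 4.4 Proof of Corollary 1

Theorem 3 gives $\mathbb EN\le n^{c+o(1)}$ uniformly over admissible models. Markov's inequality then settles the case $c<1$. For every $\epsilon\in(0,1)$, Theorem 2 gives models with $N\ge n^{(1-\epsilon)c+o(1)}$ with probability tending to one. This proves the remaining claims. ∎

### 4.5 Proof of Theorem 4

Use the construction of Subsection 4.2 with $K=\lceil2\log\log n\rceil$ and $M=n^3$. Then $q\le e\,n^{-14}$.

Independently of the predictors, let $y$ be a uniformly chosen letter with probability $1-n^{-2}$. With the remaining probability, let it take the negative value that makes its mean zero. With probability tending to one, $Y$ consists of distinct letters. Condition on such a $Y$.

For $1\le k\le n/(2K)$, let $Y_k$ be $Y$ with its $(k-1)K$ largest entries replaced by zero. With probability tending to one, the following statements hold simultaneously for all $z=Y_k$, with coordinates labeled as in Subsection 4.2.

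1. The conclusions of Lemma 2 hold. A union bound suffices because $e^K\ge\log^2n$.
2. No column agrees with $z$ in the first $K-1$ positions and has two further nonzero entries. For each $z$, the expected number of such columns is at most $pq^{K-1}(nMq)^2=O(n^{-5})$.
3. At least $\alpha e^Kn^{K-1}/(8q)$ columns are rearrangements of $z^{[K-1]}$. Their number is binomial with asymptotically twice this mean, so a Chernoff bound applies.

We prove by induction that pass $k$ uses the residual $z=Y_k$, and that each column it selects has as its support the $K$ largest positions of $z$.

The columns in statement 3 have only $K-1$ nonzero entries, so they have not been selected earlier. Each resamples to $z^{[K-1]}$ with probability at least $n^{-(K-1)}e^{-(K-1)}$. These probabilities sum to at least $\alpha/(8q)>\lambda_0$. The threshold is therefore at least $r(z^{[K-1]})$.

By Lemma 1, a selected column agrees with $z$ in the first $K-1$ positions and is nonzero in position $K$. By statement 2, it is zero elsewhere. By statement 1, at least $\alpha e^K/8$ columns equal to $z^{[K]}$ are selected.

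After this pass, the span of the selected columns contains $Y-Y_{k+1}$. It is orthogonal to $Y_{k+1}$, because the supports are disjoint. The next residual is thus $Y_{k+1}$, which completes the induction.

The algorithm selects at least
$$\Big\lfloor\frac n{2K}\Big\rfloor\frac{\alpha\log^2n}8>n$$
predictors. ∎
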